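# Strong Duality for Causal Transport Robust Optimization: A Two-Map Proof

Claude

*Autonomous unpublished manuscript*

Yang, Zhang, Chen, Gao, and Hu showed that the worst-case expected cost over a causal transport ball around a finitely supported distribution equals the value of a one-dimensional dual problem. We give a short proof of this theorem for an arbitrary measurable cost. The dual objective is a supremum over deterministic causal maps. Tossing a coin between two such maps gives one inequality, from which an optimal multiplier is read off as an infimum of slopes. The proof uses no value function, Legendre transform, derivative, or approximating sequence, and it invokes no theorem of convex analysis. The same viewpoint gives a short derivation of the structure of the worst-case distribution.

*Key words:* Distributionally robust optimization; causal transport; strong duality; side information

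## 1. Introduction

Evaluating a decision rule $f$ robustly in the presence of side information leads to the following problem:

$$\sup\Big\{\mathbb{E}_{(X,Z)\sim\mathbb{P}}[\Psi(f(X),Z)]:\ \mathsf{C}_p(\widehat{\mathbb{P}},\mathbb{P})\le\rho\Big\}.$$

Here $X$ is a covariate, $Z$ is an uncertain parameter, $\Psi$ is a cost, and $\widehat{\mathbb{P}}$ is a nominal distribution built from data. The causal transport distance $\mathsf{C}_p$ lets an adversary perturb both coordinates of a data point, but the covariate must be moved without looking at the parameter.

The main theorem of Yang et al. [15, Theorem 1] converts this problem into a minimization over one scalar multiplier, and their reformulations for optimal decision rules all start from it. Our purpose is to simplify its proof.

### 1.1. Discussion on Existing Proofs

Two routes to the theorem are known at this level of generality.

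The first is the constructive proof in [15], which adapts the method of Gao and Kleywegt [7]. It starts from a minimizer of the dual objective, passes one-sided derivatives through two nested suprema, and assembles a nearly optimal distribution. Four cases arise, according to where the dual objective is finite and where it is minimized.

The second is the Legendre transform method of Zhang, Yang, and Gao [17], which Jiang [9, Proposition 3.1 and Theorem 4.2] carries out for causal transport. It is the simplest earlier proof that we know. The worst-case cost is regarded as a function of the transport budget, and one proceeds as follows.

(I) Show that the set of all causal plans leaving $\widehat{\mathbb{P}}$ is convex.

(II) Deduce that the worst-case cost is concave in the budget, and settle its finiteness and closedness.

(III) Identify its conjugate with a penalized problem over causal plans.

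(IV) Evaluate the penalized problem by interchanging suprema and expectations.

(V) Recover the worst-case cost by the Fenchel–Moreau theorem.

When $\widehat{\mathbb{P}}$ has finite support, step (IV) is elementary, but the other four steps remain.

### 1.2. Our Contributions

(I) We prove strong duality by keeping the elementary step (IV) and replacing the other four with one inequality between two deterministic maps (Section 3.1). The simplification comes from doing the interchange first. After that, a candidate multiplier has to be tested only against deterministic maps, and the radius never has to vary. The proof also gives a formula for an optimal multiplier.

(II) An advantage claimed in [15] for the constructive route is that it describes the worst-case distribution. We recover that description as well, again without derivatives (Section 3.2).

Both theorems are due to [15]; our contribution is their proofs. We use no lemma of [15].

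### 1.3. Related Literature

**On duality for transport-based uncertainty sets.** General duality theorems for Wasserstein balls appear in [3, 7, 17], and the survey [11] adopts the proof of [17]. Chen and Roth [4] use value functions to treat conditional moment constraints. For causal transport, as developed in [12, 1], related duality results are given in [6, 8, 9], and an entropically regularized version is given in [16]. Jiang's theorem covers general nominal distributions on Polish spaces, several periods, and convex penalties. We do not address these extensions.

**On the ideas used here.** The ingredients are classical. Placing a number between two families of slopes is the extension step in the Hahn–Banach theorem [14, Theorem 3.2], and it is also how one finds a supporting line to a concave function. The separation of a Lagrangian into independent blocks is familiar from Everett [5]. Randomizing between two deterministic policies to meet one constraint is standard in constrained Markov decision processes [2]. The proofs in [7, 15] also interpolate between a cheap and an expensive plan, but they first extract these plans from dual optimality conditions. We mix *every* cheap map with *every* expensive one and obtain the multiplier afterward, so nothing has to be extracted.

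Section 2 sets up the problem. Section 3 contains the complete duality proof and the result on worst-case distributions, and Section 4 concludes. The appendices, which are not needed for the duality proof, prove the latter result and examine our conventions.

## 2. The Causal Transport Robust Problem

**Notation.** Fix $p\in[1,\infty)$. Subsets of normed spaces carry their Borel $\sigma$-algebras, and products carry product $\sigma$-algebras. All norms are written $\|\cdot\|$. The image of $\widehat{\mathbb{P}}$ under a map $T$ is $T_\#\widehat{\mathbb{P}}$.

We work under the standing assumption of [15].

**Assumption 1.** *The sets $\mathcal{X},\mathcal{Z},\mathcal{D}$ lie in normed vector spaces, $\Psi:\mathcal{D}\times\mathcal{Z}\to\mathbb{R}$ is measurable, and the nominal probability measure on $\mathcal{X}\times\mathcal{Z}$ is*

$$\widehat{\mathbb{P}}=\sum_{k=1}^K\sum_{i=1}^{n_k}\widehat p_{ki}\,\delta_{(\widehat x_k,\widehat z_{ki})}.$$

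After merging repetitions and discarding null atoms, we may assume that the $\widehat x_k$ are distinct, that the $\widehat z_{ki}$ are distinct for each $k$, and that every $\widehat p_{ki}$ is positive.

### 2.1. Causal Plans and Causal Maps

**Definition 1 (Causal Transport Distance).** Let $\gamma$ be the law of $((\widehat X,\widehat Z),(X,Z))$, with marginals $\widehat{\mathbb{P}}$ and $\mathbb{P}$. The plan $\gamma$ is *causal* if $X\perp\widehat Z\mid\widehat X$. Its transport cost is

$$\operatorname{cost}(\gamma):=\mathbb{E}_\gamma\big[\|X-\widehat X\|^p+\|Z-\widehat Z\|^p\big],$$

and $\mathsf{C}_p(\widehat{\mathbb{P}},\mathbb{P})^p$ is the infimum of this cost over causal plans from $\widehat{\mathbb{P}}$ to $\mathbb{P}$. ◇

**Definition 2 (Causal Map).** A *causal map* $T$ is a choice of one point $x_k\in\mathcal{X}$ for each $k$ and one point $z_{ki}\in\mathcal{Z}$ for each $(k,i)$. It sends $(\widehat x_k,\widehat z_{ki})$ to $(x_k,z_{ki})$. ◇

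### 2.2. Primal and Dual Formulations

Fix a measurable $f:\mathcal{X}\to\mathcal{D}$ and write $g(x,z):=\Psi(f(x),z)$. The primal value is

$$v_{\mathsf P}^f:=\sup_{\mathbb{P}\in\mathfrak M}\mathbb{E}_{\mathbb{P}}[g],\qquad \mathfrak M:=\{\mathbb{P}:\mathsf{C}_p(\widehat{\mathbb{P}},\mathbb{P})\le\rho\}.$$

The dual value is $v_{\mathsf D}^f:=\inf_{\lambda\ge0}h(\lambda)$, where

$$h(\lambda):=\lambda\rho^p+\mathbb{E}_{\widehat{\mathbb{P}}}\Big[\sup_{x\in\mathcal{X}}\Big\{\mathbb{E}_{\widehat{\mathbb{P}}}\Big[\sup_{z\in\mathcal{Z}}\big\{g(x,z)-\lambda\|z-\widehat Z\|^p\big\}\,\Big|\,\widehat X\Big]-\lambda\|x-\widehat X\|^p\Big\}\Big].$$

These expectations are finite sums. With $c_{ki}(x,z):=\|x-\widehat x_k\|^p+\|z-\widehat z_{ki}\|^p$, the definition reads

$$h(\lambda)=\lambda\rho^p+\sum_k\,\sup_{x\in\mathcal{X}}\,\sum_i\widehat p_{ki}\,\sup_{z\in\mathcal{Z}}\big\{g(x,z)-\lambda c_{ki}(x,z)\big\}\ \in(-\infty,+\infty].\tag{1}$$

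We make explicit three conventions on which [15] also relies.

- **(C1)** The radius satisfies $\rho>0$.
- **(C2)** Transport plans admit a regular conditional distribution of $Z$ given $(\widehat X,\widehat Z,X)$, as in the proof of [15, Proposition 1]. This is automatic for finitely supported plans, and for all plans when $\mathcal{Z}$ is a Borel subset of a separable Banach space [10, Theorem 6.3].
- **(C3)** The primal supremum runs over those $\mathbb{P}$ for which $\mathbb{E}_{\mathbb{P}}[g]$ is defined in $[-\infty,+\infty]$.

Appendix EC.2 shows that the theorem is false without (C1) or without (C2), and that (C3) has no effect on the value.

## 3. Computing the Worst-case Expectation

### 3.1. Strong Duality

We start with the easy inequality. Its proof is the usual conditioning argument, as in [15].

**Proposition 1 (Weak Duality).** $v_{\mathsf P}^f\le v_{\mathsf D}^f$.

*Proof.* Let $\lambda\ge0$ and $\mathbb{P}\in\mathfrak M$, and let $\gamma$ be a causal plan from $\widehat{\mathbb{P}}$ to $\mathbb{P}$ with finite cost. Given $(\widehat X,\widehat Z)=(\widehat x_k,\widehat z_{ki})$, write the law of $(X,Z)$ as $\mu_k(\mathrm dx)\,\nu_{ki}(\mathrm dz\mid x)$. Causality says exactly that $\mu_k$ does not depend on $i$. Hence

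$$\mathbb{E}_{\mathbb{P}}[g]-\lambda\operatorname{cost}(\gamma)=\sum_k\int\sum_i\widehat p_{ki}\int(g-\lambda c_{ki})(x,z)\,\nu_{ki}(\mathrm dz\mid x)\,\mu_k(\mathrm dx)\le h(\lambda)-\lambda\rho^p,$$

where we bounded each integral by the corresponding supremum in (1). The infimum of $\operatorname{cost}(\gamma)$ over such plans is at most $\rho^p$, so $\mathbb{E}_{\mathbb{P}}[g]\le h(\lambda)$. □

**Theorem 1 (Strong Duality).** *For every measurable $f:\mathcal{X}\to\mathcal{D}$, we have $v_{\mathsf P}^f=v_{\mathsf D}^f$. When this value is finite, the multiplier $\lambda^*$ in (4) attains the dual infimum.*

*Proof.* Write $v:=v_{\mathsf P}^f\ge\mathbb{E}_{\widehat{\mathbb{P}}}[g]>-\infty$. By Proposition 1, it suffices to assume $v<\infty$ and find $\lambda^*\ge0$ with $h(\lambda^*)\le v$.

Define the loss of a causal map $T$, and its excess over the budget, by

$$L(T):=\sum_{k,i}\widehat p_{ki}\,g(x_k,z_{ki}),\qquad e(T):=\sum_{k,i}\widehat p_{ki}\,c_{ki}(x_k,z_{ki})-\rho^p.$$

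Both are real numbers. A finite sum of suprema over separate variables is the supremum of the sum, so (1) becomes

$$h(\lambda)=\sup_T\,\{L(T)-\lambda e(T)\}.\tag{2}$$

Take any causal maps $S,T$ with $e(S)<0\le e(T)$. Toss a coin independent of $(\widehat X,\widehat Z)$, and apply $S$ or $T$ with probabilities proportional to $e(T)$ and $|e(S)|$, respectively. The resulting plan is causal, because $X$ is a function of $\widehat X$ and the coin. Its mean excess is zero, so its cost is $\rho^p$ and its mean loss is at most $v$. That is, $e(T)\,(L(S)-v)+|e(S)|\,(L(T)-v)\le0$, or

$$L(T)-v\ \le\ e(T)\,\frac{v-L(S)}{|e(S)|}.\tag{3}$$

Now set

$$\lambda^*:=\inf_{S:\ e(S)<0}\ \frac{v-L(S)}{|e(S)|}.\tag{4}$$

The identity map has excess $-\rho^p<0$, so $\lambda^*<\infty$. Each $S$ in (4) is feasible by itself, so $L(S)\le v$ and $\lambda^*\ge0$.

Every causal map $T$ satisfies $L(T)-\lambda^*e(T)\le v$. If $e(T)<0$, this follows from (4) with $S=T$. If $e(T)\ge0$, it follows by taking the infimum over $S$ in (3). By (2), $h(\lambda^*)\le v$. □

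**Remark 1 (Comparison with the Constructive Proof).** Plot each causal map as the point $(e(T),L(T))$ in the plane. A chord joining points on opposite sides of the vertical axis crosses that axis at height at most $v$. Therefore some line through $(0,v)$ lies above all the points, and (4) gives its slope. It does not matter whether any point touches the line, whether the slope is zero, or whether $h$ is finite to the left of $\lambda^*$. These are the distinctions that produce the approximations and cases in [15]. ◇

**Remark 2 (Unperturbed Parameters).** Formula (5) of [15] forbids moving $Z$ by making such moves infinitely expensive. The proofs above cover this variant. One replaces each supremum over $z$ by evaluation at $\widehat z_{ki}$, takes $\nu_{ki}(\cdot\mid x)=\delta_{\widehat z_{ki}}$, and uses only maps with $z_{ki}=\widehat z_{ki}$. ◇

### 3.2. Worst-case Distribution

The proof of Theorem 1 uses $v$ only as an upper bound on the loss of feasible mixtures of at most two causal maps. Running it with $v$ equal to the supremum of those losses shows that such mixtures always approach the worst-case value. Under the conditions of [15, Theorem 2], one of them attains it. We state explicitly that the sets are closed, which the compactness argument requires.

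Let $\kappa:=\inf\{\lambda\ge0:h(\lambda)<\infty\}$, and call $(x_k,z_{k1},\dots,z_{kn_k})$ the $k$-th *block* of a causal map.

**Theorem 2 (Worst-case Distribution).** *Let $\mathcal{X},\mathcal{Z}$ be closed subsets of finite-dimensional spaces, let $g$ be upper semicontinuous, and let $h$ have a minimizer $\lambda_0>\kappa$. Then $v_{\mathsf P}^f$ is attained by*

$$\mathbb{P}^*=(1-q)\,S_\#\widehat{\mathbb{P}}+q\,T_\#\widehat{\mathbb{P}}$$

*for some $q\in[0,1]$ and causal maps $S,T$ that differ in at most one block. For both maps, the points $x_k$ attain the outer suprema in (1) at $\lambda=\lambda_0$, and the points $z_{ki}$ attain the inner suprema at $x=x_k$.*

In particular, at most one covariate value is split, and the $X$-marginal of $\mathbb{P}^*$ has at most $K+1$ atoms. The proof is in Appendix EC.1.

## 4. Concluding Remarks

For a finitely supported nominal distribution, strong duality over a causal transport ball follows from weak duality and two observations. The dual objective is a supremum over causal maps, and a coin toss between two causal maps is a causal plan. For a general nominal distribution, the first observation becomes a measurable selection problem of the kind studied in [9, 17], and our argument does not remove that difficulty.

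# Appendices

## EC.1. Proof for Section 3.2

*Proof of Theorem 2.* The causal maps form a closed subset of a finite-dimensional space. On this set, $L$ is upper semicontinuous, and $C:=e+\rho^p\ge0$ is continuous with compact sublevel sets. Let $I$ denote the identity map.

We first show that (2) is attained for $\lambda$ near $\lambda_0$. Fix $\kappa<a<b<\lambda_0$. Since $h(\lambda)-\lambda\rho^p$ is nonincreasing, $h(a)<\infty$. If $\lambda\ge b$ and $T$ does at least as well as $I$ in (2), then

$$L(I)\le L(T)-\lambda C(T)\le h(a)-(b-a)\,C(T).$$

All such maps therefore lie in one compact set $B$, independent of $\lambda\ge b$. By upper semicontinuity, (2) has a maximizer $T_\lambda\in B$.

Next we find maximizers at $\lambda_0$ on both sides of the budget. Because $\lambda_0$ minimizes $h$, for $\lambda\ge b$ we have

$$h(\lambda_0)\ \ge\ L(T_\lambda)-\lambda_0e(T_\lambda)\ =\ h(\lambda)+(\lambda-\lambda_0)e(T_\lambda)\ \ge\ h(\lambda_0)+(\lambda-\lambda_0)e(T_\lambda).$$

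Thus $(\lambda-\lambda_0)e(T_\lambda)\le0$. Since $e$ is bounded on $B$, we also get $L(T_\lambda)-\lambda_0e(T_\lambda)\to h(\lambda_0)$ as $\lambda\to\lambda_0$. Let $R_0$ and $R_K$ be cluster points of $T_\lambda$ as $\lambda\downarrow\lambda_0$ and $\lambda\uparrow\lambda_0$, respectively. Both maximize $L-\lambda_0e$ by upper semicontinuity, and $e(R_0)\le0\le e(R_K)$.

Finally, we pass from $R_0$ to $R_K$ one block at a time. Let $R_j$ take its first $j$ blocks from $R_K$ and the others from $R_0$. The function $L-\lambda_0e$ is a constant plus one term for each block, so a map maximizes it exactly when each block maximizes its own term. Hence every $R_j$ is a maximizer, and its points attain the suprema in (1).

Let $k_0\ge1$ be the first index with $e(R_{k_0})\ge0$, and put $S=R_{k_0-1}$ and $T=R_{k_0}$. Then $e(S)\le0\le e(T)$, so $(1-q)e(S)+qe(T)=0$ for some $q\in[0,1]$. The coin toss that applies $T$ with probability $q$, and $S$ otherwise, is a causal plan of cost $\rho^p$. Its loss is

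$$(1-q)L(S)+qL(T)=h(\lambda_0),$$

which is optimal by Proposition 1. □

## EC.2. On the Conventions in Section 2.2

**Example EC.1 (The radius must be positive).** This example is from [17, Remark 3]. Let $\mathcal{X}=\{0\}$, $\mathcal{Z}=\mathbb{R}$, $\widehat{\mathbb{P}}=\delta_{(0,0)}$, and $g(x,z)=\mathbf 1\{z\ne0\}$. At $\rho=0$ the primal value is $0$, whereas $h\equiv1$. ♣

**Example EC.2 (Plans must admit conditional distributions).** Partition $[0,1]$ into sets $A_0,A_1$ that both have Lebesgue outer measure one, for instance a Bernstein set and its complement [13, Chapter 5]. Take $p=1$, $\rho=2$, $\mathcal{X}=\mathcal{D}=[0,1]$, $f(x)=x$, and

$$\mathcal{Z}=(A_0\times\{0\})\cup(A_1\times\{8\})\subset(\mathbb{R}^2,\|\cdot\|_1),\qquad\Psi(w,(s,t))=\mathbf 1\{w=s\}.$$

Let $\widehat{\mathbb{P}}$ give mass $\frac12$ to each of $(0,\widehat z_0)$ and $(0,\widehat z_1)$, where $\widehat z_j\in A_j\times\{8j\}$.

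Since $A_j$ has outer measure one, setting $m_j(E\cap A_j):=\operatorname{Leb}(E)$ for Borel $E\subset[0,1]$ defines a probability measure on $A_j$. Given $\widehat Z=\widehat z_j$, draw $s$ from $m_j$ and put $X=s$ and $Z=(s,8j)$. Then $X$ is uniform for either value of $j$, so $X\perp\widehat Z\mid\widehat X$. This coupling has cost at most $2$ and expected loss $1$.

On the other hand, if $x\in A_j$, the only $z\in\mathcal{Z}$ with $g(x,z)=1$ is $(x,8j)$, whose distance from $\widehat z_{1-j}$ is at least $8$. At $\lambda=\frac18$, one inner supremum in (1) is therefore at most $0$, and the other is at most $1$. Hence $h(\frac18)\le\frac14+\frac12<1$. If couplings violating (C2) were admitted, even weak duality would fail. ♣

**Remark EC.1 (Undefined Expectations).** Suppose $h(\lambda)<\infty$ for some $\lambda\ge0$. Choosing the same point $(x,z)$ in every supremum of (1) gives

$$g(x,z)\le h(\lambda)+\lambda\sum_{k,i}\widehat p_{ki}\,c_{ki}(x,z).$$

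Every $\mathbb{P}\in\mathfrak M$ has finite $p$-th moments, so the positive part of $g$ is $\mathbb{P}$-integrable and (C3) excludes nothing. If instead $h\equiv+\infty$, Theorem 1 shows that the distributions admitted by (C3) already give the value $+\infty$. Thus Theorem 1 holds whatever value is assigned to an undefined expectation. ◇
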